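\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\RE}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Which way of forgetting wins an urn game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the forgetting function favoured by selection in the yield sharing
game of Burridge, Gao and Mao, when agents may take any weighted average of
their last $\tau$ payoffs. We assume an infinite population, independent
yields and a linearly stable rest point, and take fitness to leading order in
the fluctuations. Below an explicit feedback strength there is exactly one
evolutionary equilibrium, and above it there is none. The equilibrium weights
the oldest memory as heavily as the newest. For agents who record payoffs
without error it is a catenary. If agents make private errors and the yield
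noise tends to zero, then, whenever plain averaging is unstable, the
equilibrium tends to a Hopf point with an explicitly known number of undamped
modes. In this limit self organized criticality occurs, with arbitrarily high
codimension, on open sets of parameters. Uniqueness and criticality extend to
smooth, strongly concave potential games with logit choice, if fitness
includes the entropic cost of choosing.
\end{abstract}

\maketitle

\emph{Introduction} -- An agent competing for a fluctuating resource must
decide how much to trust each of its past observations. For a lone forager
this is a problem in statistics. In a crowd it is a game \cite{May82,Cha97},
because the memories of the other agents generate the fluctuations being
remembered. Burridge, Gao and Mao \cite{BGM} isolated this feedback in a model
where agents choose between two urns by averaging their last $\tau$ payoffs.
Long averages suppress noise but can set off oscillations. In simulations, a
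mixture of two memory lengths evolved to the onset of oscillation, suggesting
that the Hopf bifurcation is a self organized state. Burridge observed the
same in rock-scissors-paper \cite{Bur15}. Ref.~\cite{BGM} ends by proposing
that the plain average be replaced with a general forgetting function.

Related work has compared two exponential memories in a minority game
\cite{Mos05} and shown that exponential forgetting can prevent chaos in
congestion games \cite{Bie22}. Adaptation has also been found to produce
instability or criticality when it acts on a menu of predictors \cite{Bro97},
on a controller \cite{Pat11}, or on the agents' temperatures \cite{Les26}. We
know of no solution for selection acting on the whole forgetting function, and
of no proof that selection on memory in the urn game leads to a Hopf point.

In this Letter we give both, for linearly stable populations and to leading
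order in the fluctuations. Selection removes every bias toward recent
experience, so the winning forgetting function is symmetric in time. On
symmetric functions the problem can be solved exactly. The stable ones form a
simplex, each face of which is the threshold of one oscillatory mode, and
selection descends a convex potential with a logarithmic barrier at the faces.
Private errors push the population against the faces, and only the common
noise in the yields holds it back. As that noise is removed, the equilibrium
can reach many faces at once.

The algebra is classical. We use the splitting of a polynomial into symmetric
and antisymmetric parts \cite{Bis84}, Szeg\H{o} quadrature \cite{JNT89}, and
an extremal problem for Toeplitz forms \cite{GS58}. Extra weight at both ends
of a window is familiar from the best linear estimate of the mean of an
Ornstein--Uhlenbeck process \cite{Gre50}. In those problems the spectrum is
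given, whereas here the estimators create it. We prove the facts that we need.

\medskip
\emph{Model definition} -- An infinite population shares two urns, with a
fraction $\phi_t$ in urn 1 at round $t$. The payoff per agent in urn 1 exceeds
that in urn 2 by
\begin{equation}
D_t=\frac{\omega(1+\sigma\zeta^1_t)}{2\phi_t}
-\frac{1+\sigma\zeta^2_t}{2(1-\phi_t)}=:d(\phi_t)+\xi_t(\phi_t).
\end{equation}
Here $\omega>1$, $0<\sigma\le1$, the $\zeta^i_t$ are independent and uniform
on $[-1,1]$, and $d(\phi)$ is the mean at fixed $\phi$. Each agent records
$D_t+e_t$, where the private errors $e_t$ are independent, uniform and
centred, with variance $\eta\ge0$.

Fix a memory length $\tau\ge3$. A \emph{forgetting function} is a real vector
$k=(k_0,\dots,k_{\tau-1})$ with $\sum_jk_j=1$. It is \emph{symmetric} if
$k_j=k_{\tau-1-j}$. After each round an agent revises its choice with
probability $\epsilon\in(0,1)$, and then picks urn 1 with probability
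\begin{equation}
f\Big(\sum_jk_j(D_{t-j}+e_{t-j})\Big),\qquad f(y)=\tfrac12(1+\tanh\beta y),
\end{equation}
where $0<\beta<\infty$. The game of \cite{BGM} has $\sigma=1$, $\eta=0$ and
the \emph{flat window} $k_j=1/\tau$. A \emph{population} is a probability
measure $\mu$ of bounded support on forgetting functions.

Without noise, every population has the same rest point
$\bar\phi=f(\bar d)$, where $\bar d=d(\bar\phi)>0$. We put
\begin{equation}
M=-d'(\bar\phi),\quad S=f'(\bar d),\quad A=MS,\quad
c=\beta\bar d\tanh\beta\bar d,\quad \nu=\operatorname{Var}\xi_t(\bar\phi).
\end{equation}
All five are positive, and the \emph{gain} $A$ is the constant $A$ of
\cite{BGM}. As $\beta\to\infty$ we have $\bar\phi\to\omega/(1+\omega)$, so
$A\sim(1+\omega)\beta$ and $c$ has a positive limit. With
$\theta=1-\epsilon$, define
\begin{equation}
K(z)=\sum_jk_jz^j,\qquad u=1-\theta z,\qquad L=\epsilon z/u,\qquad
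b=u+A\epsilon zK .
\end{equation}
These act on sequences with $z$ as the lag operator. If the population has
mean forgetting function $k$, small deviations $\psi=\phi-\bar\phi$ obey
$b\psi=0$. We therefore call $k$, and the population, \emph{stable} if $b$ has
no zero in $|z|\le1$. The stable $k$ form a bounded, relatively open set
$\mathcal K$.

\medskip
\emph{Fitness} -- As in \cite{BGM}, payoff is reproduction rate. Write $\int$
for the average over $|z|=1$. For stable $k$, define a positive definite
symmetric Toeplitz matrix $G_k$ by
\begin{equation}\label{G}
v^{\top}G_kv=\int\Big(\frac{\nu W}{|b|^2}+2c\eta\Big)\Big|\sum_jv_jz^j\Big|^2,
\qquad W=A\epsilon^2+2c|u|^2 .
\end{equation}
The leading order fitness of a mutant $k'$ in a population with mean $k$ is
\begin{equation}\label{F}
F(k',k)=-(k'-k)^{\top}G_kk
-c\int\Big(\frac{\nu|u|^2}{|b|^2}+\eta\Big)|K'-K|^2 ,
\end{equation}
where $K'$ denotes the polynomial of $k'$. To justify this we
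\emph{localize} the game, since a rare fluctuation may carry it far from the
rest point. Outside small fixed neighbourhoods of $\bar\phi$ and $\bar d$, we
alter $d$ and $f$ smoothly so that their slopes stay close to $-M$ and $S$ and
their higher derivatives are bounded. We also alter $\xi_t$ there so that it
stays centred, and is bounded and Lipschitz with constants $O(\sqrt\nu)$.

\begin{lemma}\label{fit}
Fix $\omega,\beta$ and $R$. Let the population have stable mean $k$, and let
the Taylor coefficients of $u/b$ have $\ell^1$ norm at most $R$. Suppose that
the mutant and all residents have $\|\cdot\|_1\le R$ and
$(\nu+\eta)\|\cdot\|_2^2\le\delta^2$. For small $\delta$ the localized game
has a unique stationary, square integrable solution that is a function of past
yields. In a given round, $\phi_t$ or a given agent's estimate lies in the
altered region with probability at most $Ce^{-1/(C\delta^2)}$. The mean payoff
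of $k'$ exceeds that of $k$ by $SF(k',k)+O(\delta^3)$. All constants are
independent of $\epsilon,\tau,\sigma$ and $\eta$.
\end{lemma}

The lemma covers weak noise at fixed $\epsilon$ and $\tau$. It also covers
full noise with slow switching, as Corollary \ref{orig} shows. Our theorems
are exact statements about $F$.

An \emph{equilibrium} is a stable population in which every forgetting
function present maximizes $F(\cdot,k)$. We model evolution by the canonical
equation for small, rare, isotropic mutations \cite{Die96},
\begin{equation}\label{flow}
\dot k=\Pi\,\nabla_{k'}F(k',k)\big|_{k'=k}=-\Pi G_kk,\qquad k\in\mathcal K,
\end{equation}
where $\Pi$ projects orthogonally onto vectors with zero sum.

\medskip
\emph{Results (equilibrium)} -- The outcome depends on how the gain compares
with
\begin{equation}
A_c=\tau-2+2/\epsilon .
\end{equation}

\begin{theorem}\label{main}
(i) If $A\ge A_c$ there is no equilibrium. If $A<A_c$ there is exactly one.
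In it all agents use the same $k^*$, and $F(k',k^*)<0$ for every $k'\ne k^*$.
The function $k^*$ is symmetric, and its polynomial has degree $\tau-1$ with
all zeros on the unit circle.

(ii) If $A<A_c$, then under (\ref{flow}) $k^*$ is asymptotically stable and
attracts every symmetric point of $\mathcal K$. Every other trajectory either
converges to $k^*$ or comes arbitrarily close to the boundary of $\mathcal K$.
If $A>A_c$, the distance of every trajectory from that boundary tends to zero
in finite time.

(iii) If $A<A_c$ and $\eta=0$, there are $a_0,a_1,\kappa>0$ such that
\begin{equation}\label{cat}
k^*_j=a_0+a_1\cosh\Big[\kappa\Big(j-\frac{\tau-1}{2}\Big)\Big].
\end{equation}
\end{theorem}

Thus every stable mixture of different memories can be invaded. So can every
stable population whose weights decrease with age. Extra capacity always pays:
$k^*$ padded with a zero has the wrong degree to be the equilibrium for length
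$\tau+1$, so a mutant using the additional round invades it.

The loss of equilibrium at $A_c$ is caused by selection, since stable
forgetting functions exist up to the much larger gain $2^\tau/\epsilon-1$.
To see this, take $b=(1+rz)^\tau$ with $|r|<1$ and
$(1+r)^\tau=\epsilon(1+A)$.

\begin{corollary}\label{orig}
Let $\sigma=1$ and $\eta=0$, as in \cite{BGM}. Fix $\omega,\beta$ and
$T=\epsilon\tau$, and let $\tau\to\infty$. Lemma \ref{fit} applies to the
population $k^*$ with $\delta^2=O(1/\tau)$. In the localized game, any mutant
with $\|k'\|_2^2=O(1/\tau)$ earns less than the residents by at least
\[
\frac{Sc\nu}{(1+A)^2}\,\|k'-k^*\|_2^2-O(\tau^{-3/2}).
\]
\end{corollary}

\medskip
\emph{Results (criticality)} -- The function
$B(z)=z^\tau(z-\theta)/(1-\theta z)$ has modulus one at $z=e^{i\vartheta}$,
and its argument increases with $\vartheta$ at rate
$\tau+(1-\theta^2)/|u|^2$. Hence $B=1$ at $\tau+1$ \emph{nodes}
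$z_n=e^{i\vartheta_n}$, with $0=\vartheta_0<\dots<\vartheta_\tau<2\pi$ and
$z_{\tau+1-n}=\bar z_n$. Let $u_n$ and $W_n$ be the values of $u$ and $W$ at
$z_n$, and put
\begin{equation}
w_n=\Big(\tau+\frac{1-\theta^2}{|u_n|^2}\Big)^{-1},\qquad
h_n=\frac{b(z_n)}{u_n}.
\end{equation}
Note that $1/(1+A_c)=w_0\le w_n\le1/\tau$, and that $|u_n|$ increases strictly
for $0\le n\le\lceil\tau/2\rceil$.

At $k^*$ we will find that $0<h_n<1$ for $n\ge1$. Raising the gain to
$A/(1-h_n)$, with $k^*$ held fixed, puts zeros of $b$ at
$e^{\pm i\vartheta_n}$. So $h_n$ is the relative distance of the population
from the threshold of the $n$th mode. For $1\le p\le\lceil\tau/2\rceil$ define
\begin{equation}\label{Ap}
A^{(p)}=\frac1{w_0}\sum_{n=1}^\tau w_n\min\Big(1,\frac{|u_p|^2}{|u_n|^2}\Big).
\end{equation}
These numbers increase strictly, and the last of them equals $A_c$.

\begin{theorem}\label{crit}
Let $A<A_c$ and $T=\epsilon\tau$.

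(i) If $\eta=0$, then at $k^*$, for $1\le n\le\lceil\tau/2\rceil$,
\begin{equation}\label{margin}
h_n\le\frac{5(T+2)^2}{4c\theta A^2}\Big(A+2c+\frac{8\pi^2cn^2}{T^2}\Big).
\end{equation}

(ii) If $\eta>0$ and $\nu\to0$, then $k^*$ tends to the symmetric function
$k^\circ$ determined by
\begin{equation}\label{water}
h_n=\Big(1-\frac{\Lambda}{|u_n|^2}\Big)_+\ \ (n\ge1),\qquad
\sum_{n=1}^\tau w_n\min\Big(1,\frac{\Lambda}{|u_n|^2}\Big)=w_0A .
\end{equation}
The flat window is stable exactly when $A<A^{(1)}$, and $k^\circ$ is then
flat. If $A^{(p)}\le A<A^{(p+1)}$, the polynomial $b$ of $k^\circ$ has exactly
$p$ conjugate pairs of zeros on the unit circle. They are simple, they lie at
$e^{\pm i\vartheta_1},\dots,e^{\pm i\vartheta_p}$, and there are no zeros
inside. The variance of $\phi_t$ in the linearized game at $k^*$ tends to
\begin{equation}\label{var}
\frac{2c\eta}{M^2}\sum_{n=1}^\tau\frac{w_n(\Lambda-|u_n|^2)_+}{W_n},
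\end{equation}
which is positive exactly when $A>A^{(1)}$.
\end{theorem}

Part (i) needs no private errors. At fixed $T$ and $\omega$, with $\beta$
large and $\epsilon$ small enough that $A<A_c$, it gives
$h_n=O(1/\beta+n^2/\beta^2)$. Every mode with $n\ll\beta$ is then nearly
critical.

Part (ii) gives exact criticality, of codimension $p$, throughout an interval
of gains. Since $k^*$ depends on the noises only through $\nu/\eta$, the limit
means that private errors dominate, and it is taken after the limit of small
fluctuations. The variance of $\phi_t$ is the order parameter used in
\cite{BGM}, and (\ref{var}) shows that it survives as the forcing vanishes.
We will also see that
\begin{equation}\label{count}
A^{(1)}=\frac{\tau|u_1|^2}{1-\theta^2},\qquad
2p-1\le A^{(p)}\le\frac{2(T+2)(T+2\pi p)}{T\sqrt\theta}.
\end{equation}
At fixed $T$ and small $\epsilon$, the number of critical modes therefore
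grows linearly with the gain. For $\omega=2$, $\beta=5$ and
$\epsilon=10^{-3}$, the first formula puts the onset of instability of the
flat window near $\tau=390$, close to the estimate $\tau_c\approx400$ of
\cite{BGM}.

\medskip
\emph{Results (many urns)} -- Now allow any finite number of strategies, with
mean payoffs $\nabla V(x)$ in population state $x$. Let $V$ be smooth, with
negative definite Hessian along the open simplex. Yield sharing is the case
$V=\sum_i\omega_i\ln x_i$. A revising agent with estimates $y_i$ uses the
lottery $f_i(y)\propto e^{2\beta y_i}$. The payoff noise is $\sqrt\nu$ times a
centred random function of $x$, drawn afresh each round. We take this function
to be uniformly bounded and Lipschitz near the rest point, and nondegenerate
on payoff differences. Private errors are independent across strategies.

At the rest point, $M=-\nabla^2V$ and $S=f'$ are symmetric and positive
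definite on vectors with zero sum. Let $A$ be the largest eigenvalue of $SM$.
Stability again means linear stability, and $F$ is the leading order fitness.

\begin{theorem}\label{many}
(i) Suppose that each round an agent is charged
$(2\beta)^{-1}\sum_if_i\ln f_i$ for the lottery it last used. Then Theorem
\ref{main}(i) and (ii) hold. If $A<A_c$, $\eta>0$ and $\nu\to0$, then $k^*$
tends to the function $k^\circ$ of (\ref{water}).

(ii) Without this charge, any stable $k$ that maximizes $F(\cdot,k)$ is
symmetric and has all zeros of $K$ on the unit circle. Such a $k$ can exist
only if $A<A_c$.
\end{theorem}

The charge in (i) is the usual cost under which logit choice is optimal
\cite{Mat02}. With it, the limiting forgetting function depends on the game
through the single number $A$.

\medskip
\emph{Analysis (fitness)} -- We prove Lemma \ref{fit}. For a forgetting
function $v$ with polynomial $K_v$, let $f_v(y)=\EE f(y+\sum_jv_je_j)$. The
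fraction of $v$ agents in urn 1 is $\phi^v=Lf_v(K_vD)$. Write
\[
d(\bar\phi+\psi)=\bar d-M\psi+r(\psi),\qquad
f_v(\bar d+y)=\bar\phi+Sy+r_v(y).
\]
Localization gives $r$ and $r_v$ a Lipschitz constant $\ell$ as small as we
choose. Also $|r|\le C\psi^2$ and $|r_v|\le C(y^2+\delta^2)$. The game is
equivalent to
\begin{equation}\label{fp}
\psi=\frac ubL\Big[SK\big(r(\psi)+\xi\big)+\EE_{v\sim\mu}\,r_v(y^v)\Big],
\qquad y^v=K_v\big(-M\psi+r(\psi)+\xi\big).
\end{equation}

Let $\psi_t$ be any stationary function of the yields before round $t$. Then
$\xi_t=\xi_t(\bar\phi+\psi_t)$ are martingale differences bounded by
$C\sqrt\nu$. For a filter $g$, Azuma's inequality gives
$\|g\xi\|_{L^m}\le C\sqrt{m\nu}\,\|g\|_2$. By orthogonality, the map
$\psi\mapsto g\xi$ has Lipschitz constant $C\sqrt\nu\|g\|_2$ in $L^2$. Since
$L$ has $\ell^1$ norm one, $\xi$ enters (\ref{fp}) only through filters with
$\sqrt\nu\|g\|_2\le C\delta$.

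The right side of (\ref{fp}) therefore has Lipschitz constant
$C_0\ell+C\delta$ in $L^2$, and its $L^m$ norm is at most
$C_0\ell\|\psi\|_{L^m}+C\sqrt m\,\delta$. Here $C_0$ depends only on $M,S,R$.
Choosing $\ell$ and then $\delta$ small gives a contraction. Iteration from
zero shows that, at the fixed point, $\psi$ and $y^v$ have $L^m$ norms at most
$C\sqrt m\,\delta$ for all $m\ge2$. The same holds for $\sum_jv_je_j$. This
proves the tail bound.

The same estimates show that, up to $O(\delta^2)$ in $L^2$,
\begin{equation}\label{lin}
y^v=K_vX,\qquad \psi=SLKX,\qquad\text{where } X=\frac ub\,\xi(\bar\phi).
\end{equation}
Because $\xi_t$ is centred given the past, the mutant's advantage is
\[
\EE\big[(\phi^{k'}-\phi^k)d(\phi)\big]
=\bar d\,\EE[\phi^{k'}-\phi^k]-M\,\EE[(\phi^{k'}-\phi^k)\psi]+O(\delta^3).
\]
In the first term we expand $f$ to second order. The linear part cancels
exactly, since $K'(1)=K(1)$ gives $\EE y^{k'}=\EE y^k$. As
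$\bar df''(\bar d)/2=-cS$, what remains is
$-cS\int(\nu|u|^2/|b|^2+\eta)(|K'|^2-|K|^2)+O(\delta^3)$. By (\ref{lin}), the
second term is
$-SA\epsilon^2\nu\int\RE[(K'-K)\bar K]/|b|^2+O(\delta^3)$. Their sum is
$SF(k',k)+O(\delta^3)$. \hfill$\square$

\medskip
\emph{Analysis (symmetry)} -- The fitness (\ref{F}) is a strictly concave
quadratic in $k'$. An equilibrium therefore consists of a single stable $k$,
and the condition on it is $\Pi G_kk=0$. When this holds, $F(k',k)<0$ for all
$k'\neq k$.

\begin{lemma}\label{sym}
Let $G$ be a real symmetric Toeplitz matrix, positive definite on vectors with
zero sum. If $\sum_jk_j=1$ and $\Pi Gk=0$, then $k$ is symmetric, and $K$ has
degree $\tau-1$ with all zeros on the unit circle.
\end{lemma}

\emph{Proof.} The vector $k$ is the unique minimizer of $\bar v^\top Gv$ among
complex vectors with sum one. This form depends only on the modulus of the
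polynomial of $v$ on the unit circle. Three operations preserve both that
modulus and the sum. We may reverse $k$. We may multiply $K$ by $z$, if its
degree is below $\tau-1$. We may replace a factor $(z-a)/(1-a)$ by
$(1-\bar az)/(1-\bar a)$. By uniqueness none of them can change $k$, which
gives the three claims. \hfill$\square$

Symmetry also emerges dynamically. Let $k^-$ be the antisymmetric part of $k$.
Reversal commutes with $G_k$ and $\Pi$, and antisymmetric vectors have zero
sum. Hence (\ref{flow}) gives
\begin{equation}\label{anti}
\dot k^-=-G_kk^- .
\end{equation}
A stable $b$ is a product of $\tau$ factors $1-\alpha_iz$ with $|\alpha_i|<1$.
So $|b|\le2^\tau$ on the circle, and $G_k\ge\nu A\epsilon^24^{-\tau}$
throughout $\mathcal K$. Thus $k^-$ decays exponentially for as long as the
trajectory exists.

\medskip
\emph{Analysis (instability)} -- At high gain, stability requires asymmetry.
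For stable $k$ we have
$b'(1)/b(1)=\sum_i\RE[1-(1-\alpha_i)^{-1}]<\tau/2$. Substituting
$b(1)=\epsilon(1+A)$ and $b'(1)=-\theta+A\epsilon(1+\sum_jjk_j)$ gives
\begin{equation}\label{bias}
A\Big(1+2\sum_jjk_j^-\Big)<A_c .
\end{equation}
For $A\ge A_c$ no symmetric $k$ is stable, so by Lemma \ref{sym} there is no
equilibrium. For $A>A_c$, (\ref{bias}) keeps $k^-$ away from zero on
$\mathcal K$. By (\ref{anti}), every trajectory then has a finite lifetime,
at the end of which it leaves every compact subset of $\mathcal K$. This
proves the parts of Theorem \ref{main} with $A\ge A_c$.

For $A<A_c$ we can describe all stable symmetric functions.

\begin{lemma}\label{simplex}
We have $\sum_{n=0}^\tau w_n=1$. The map $k\mapsto h$ is an affine bijection
from symmetric forgetting functions to real vectors satisfying
\begin{equation}\label{con}
h_0=1+A,\qquad h_n=h_{\tau+1-n}\ \ (n\ge1),\qquad
\sum_{n=1}^\tau w_n(1-h_n)=w_0A .
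\end{equation}
A symmetric $k$ is stable if and only if every $h_n>0$. In that case, for each
trigonometric polynomial $q$ of degree at most $\tau$,
\begin{equation}\label{quad}
\int\frac{q}{|b|^2}=\sum_{n=0}^\tau\frac{w_n\,q(z_n)}{|u_n|^2h_n}.
\end{equation}
This also holds with $b=u$ and all $h_n=1$.
\end{lemma}

\emph{Proof.} For a polynomial $g$, let $\tilde g(z)=z^{\tau+1}g(1/z)$.
Symmetry says that this operation fixes $zK$. Therefore
\[
P:=b-\tilde b=u-\tilde u=u(1-B)
\]
does not depend on $k$. Its zeros are the nodes, and
$P'(z_n)=-u_n/(w_nz_n)$. At a node, $\bar h_n=\tilde b/\tilde u=b/u$, so $h_n$
is real and takes the same value at conjugate nodes. Partial fractions give
\begin{equation}\label{pf}
\frac bP=\sum_{n=0}^\tau\frac{w_nh_n}{1-z/z_n}.
\end{equation}
Setting $z=0$ gives $\sum_nw_nh_n=1$. The same calculation with $b=u$ gives
$\sum_nw_n=1$, and (\ref{con}) follows. The map is injective because $\tau+1$
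values determine $b$. It is onto because both affine spaces have dimension
$\lceil\tau/2\rceil-1$.

If every $h_n\ge0$, then (\ref{pf}) shows that $\RE(b/P)\ge1/2$ on the closed
disc, away from poles. Hence
\begin{equation}\label{zeros}
\text{the zeros of $b$ in $|z|\le1$ are simple, and are the $z_n$ with $h_n=0$.}
\end{equation}
Conversely, let $b$ be stable. Then $|\tilde b/b|<1$ in the open disc by the
maximum principle, so $b/P=(1-\tilde b/b)^{-1}$ has positive real part there.
Letting $z\to z_n$ radially in (\ref{pf}) gives $h_n\ge0$, and stability
excludes $h_n=0$.

Finally, $|b|^2=z^{-\tau-1}b\tilde b$ on the circle, so
\[
\int\frac q{|b|^2}=\frac1{2\pi i}\oint\frac{z^\tau q}{P}
\Big(\frac1{\tilde b}-\frac1b\Big)dz ,
\]
with the contour just inside the circle. Here $z^\tau q$ is a polynomial of
degree at most $2\tau$. The term with $1/b$ is analytic inside the contour and
contributes nothing. The other term is $O(z^{-2})$ at infinity, and its only
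poles outside the contour are the nodes. Minus the sum of their residues is
(\ref{quad}), since $\tilde b(z_n)=z_n^{\tau+1}\bar u_nh_n$. \hfill$\square$

The stable symmetric functions thus form an open simplex. It is nonempty for
$A<A_c$, since it contains the point with $h_n=1-A/A_c$ for all $n\ge1$.

\medskip
\emph{Analysis (equilibrium)} -- Let $k$ lie in this simplex, and let $v$ be a
symmetric vector with zero sum. Write $\delta h_n$ for the change in $h_n$
produced by adding $v$ to $k$. We have
$K(z_n)=u_n(h_n-1)/(A\epsilon z_n)$. Apply (\ref{quad}) with
$q=W\RE(K_v\bar K)$, and then with $b=u$ and $q=|u|^2\RE(K_v\bar K)$. Both have
degree at most $\tau$, so
\[
v^\top G_kk=\frac1{(A\epsilon)^2}\sum_{n=1}^\tau w_n
\Big(\frac{\nu W_n}{h_n}+2c\eta|u_n|^2\Big)(h_n-1)\,\delta h_n .
\]
The vector $\Pi G_kk$ is itself symmetric. On the simplex, therefore,
(\ref{flow}) is the gradient flow $\dot k=-\nabla\Psi$ of
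\begin{equation}\label{Psi}
\Psi=\frac1{(A\epsilon)^2}\sum_{n=1}^\tau w_n
\Big[\nu W_n(h_n-\ln h_n)+c\eta|u_n|^2(h_n-1)^2\Big].
\end{equation}
This function is strongly convex and diverges at every face. It has a unique
critical point $k^*$, which attracts the whole simplex. With Lemma \ref{sym},
this proves Theorem \ref{main}(i). The Lagrange condition for (\ref{con}) is
\begin{equation}\label{lag}
(1-h_n)\Big(\frac{W_n}{h_n}+\frac{2c\eta}{\nu}|u_n|^2\Big)=\lambda
\qquad(n\ge1).
\end{equation}
Since $w_0A>0$, we must have $\lambda>0$ and $0<h_n<1$.

By (\ref{anti}), the linearization of (\ref{flow}) at $k^*$ is block
triangular. Its diagonal blocks are $-\nabla^2\Psi$ and the restriction of
$-G_{k^*}$ to antisymmetric vectors, so $k^*$ is asymptotically stable. Now
take a trajectory that stays away from the boundary of $\mathcal K$. Its limit
set is compact and invariant, and lies in the simplex by (\ref{anti}). There
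the flow contracts distances exponentially, so this set is $\{k^*\}$. This
completes part (ii).

For part (iii), $\eta=0$ turns (\ref{lag}) and (\ref{con}) into
\begin{equation}\label{lam}
h_n=\frac{W_n}{W_n+\lambda},\qquad
\sum_{n=1}^\tau\frac{w_n\lambda}{W_n+\lambda}=w_0A .
\end{equation}
Write $W+\lambda=\alpha-\gamma(z+1/z)$, where $\gamma=2c\theta$ and
$\alpha-2\gamma=\lambda+(A+2c)\epsilon^2>0$. By (\ref{lam}), the polynomial
\[
E=(W+\lambda)A\epsilon zK+\tfrac12\lambda(u+\tilde u)
\]
vanishes at $z_1,\dots,z_\tau$. It has degree at most $\tau+1$, and
$E=\tilde E$. Hence
\[
E=s(1+z)\frac{P}{1-z}=s(1+z)\big[1+\epsilon(z+\dots+z^{\tau-1})+z^\tau\big]
\]
for a constant $s$, which is positive because $E(1)>0$. Comparing coefficients
gives
\begin{align}
A\epsilon(\alpha k_j-\gamma k_{j-1}-\gamma k_{j+1})&=2\epsilon s
\qquad(1\le j\le\tau-2),\label{rec}\\
A\epsilon(\alpha k_0-\gamma k_1)&=(1+\epsilon)s+\theta\lambda/2,\label{b1}\\
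A\epsilon\gamma k_0&=\lambda/2-s.\label{b0}
\end{align}
A symmetric solution of (\ref{rec}) has the form (\ref{cat}), with
$2\cosh\kappa=\alpha/\gamma$ and $a_0=2s/[A(\alpha-2\gamma)]>0$. Use
(\ref{cat}) to define $k_{-1}$, so that (\ref{rec}) also holds at $j=0$. Then
(\ref{b1}) and (\ref{b0}) give $A\epsilon\gamma(k_{-1}-\theta k_0)=2\theta s$,
that is,
\[
\frac{a_1}{a_0}=\frac{\lambda+A\epsilon^2}
{2c\epsilon\big[\cosh\frac{\kappa(\tau+1)}2
-\theta\cosh\frac{\kappa(\tau-1)}2\big]}>0 .
\]
This completes the proof of Theorem \ref{main}. \hfill$\square$

\medskip
\emph{Analysis (criticality)} -- On $[0,\pi]$, the argument of
$B(e^{i\vartheta})$ lies between $\tau\vartheta$ and $\tau\vartheta+\pi$. For
$1\le n\le\lceil\tau/2\rceil$ this gives
$\pi n/\tau\le\vartheta_n\le2\pi n/\tau$. Since
$|u_n|^2=\epsilon^2+4\theta\sin^2(\vartheta_n/2)$,
\begin{equation}\label{un}
4\theta n^2/\tau^2\le|u_n|^2\le\epsilon^2+4\pi^2n^2/\tau^2 .
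\end{equation}
For $\eta=0$, we combine (\ref{lam}) with $w_n\le1/\tau$ and compare the sum
with an integral:
\[
w_0A\le\frac2\tau\sum_{n\ge1}\frac{\lambda}{\lambda+8c\theta n^2/\tau^2}
\le\pi\sqrt{\frac{\lambda}{8c\theta}} .
\]
As $w_0\ge\epsilon/(T+2)$, we obtain
$\lambda\ge\frac45c\theta\epsilon^2A^2/(T+2)^2$. Now $h_n\le W_n/\lambda$ and
(\ref{un}) give (\ref{margin}).

For part (ii), the case $b=u$ of (\ref{quad}) shows that symmetric $k$ satisfy
\begin{equation}\label{norm}
\|k\|_2^2=w_0+\frac1{(A\epsilon)^2}\sum_{n=1}^\tau w_n|u_n|^2(1-h_n)^2 .
\end{equation}
So $\Psi$ is $c\eta(\|k\|_2^2-w_0)$ plus $\nu$ times a function that is
positive and finite on the open simplex. Comparing $k^*$ with any fixed
interior point, we see that every limit point of $k^*$ as $\nu\to0$ minimizes
$\|k\|_2$ on the closed simplex. That minimizer is unique. Its optimality
conditions are $|u_n|^2(1-h_n)=\Lambda$ where $h_n>0$, and $|u_n|^2\le\Lambda$
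where $h_n=0$. These are (\ref{water}).

The sum in (\ref{water}) increases strictly with $\Lambda$ until it reaches
$1-w_0=w_0A_c$. Thus $h_p=0$ exactly when $A\ge A^{(p)}$, and (\ref{zeros})
gives the count of critical modes.

The flat window minimizes $\|k\|_2$ without the constraints $h_n\ge0$. It
therefore has $h_n=1-\Lambda_0/|u_n|^2$, where
$\Lambda_0\sum_{n\ge1}w_n/|u_n|^2=w_0A$. It is stable exactly when
$\Lambda_0<|u_1|^2$, that is, when $A<A^{(1)}$, and it then equals $k^\circ$.

By (\ref{lin}) and (\ref{quad}), the linearized variance of $\phi_t$ is
\[
S^2\epsilon^2\nu\int\frac{|K|^2}{|b|^2}
=\frac\nu{M^2}\sum_{n=0}^\tau\frac{w_n(1-h_n)^2}{h_n}.
\]
The term $n=0$ vanishes with $\nu$. Since $A<A_c$, some $h_n$ with $n\ge1$ has
a positive limit, and (\ref{lag}) for that $n$ gives
$\nu\lambda\to2c\eta\Lambda$. For every $n\ge1$, (\ref{lag}) then gives
\[
\frac{\nu(1-h_n)^2}{h_n}
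=\frac{1-h_n}{W_n}\big[\nu\lambda-2c\eta|u_n|^2(1-h_n)\big]
\to\frac{2c\eta(\Lambda-|u_n|^2)_+}{W_n}.
\]
This proves (\ref{var}) and Theorem \ref{crit}. \hfill$\square$

To obtain the first formula in (\ref{count}), sum the identity
$(1-\theta^2)w_n/|u_n|^2=1-\tau w_n$ over $n\ge1$. The lower bound follows
from $w_n\ge w_0$. The upper bound follows from $w_n/w_0\le(T+2)/T$, from
(\ref{un}), and from $\sum_{n\ge1}\min(1,x^2/n^2)\le2x$.

We have allowed negative weights, but criticality does not rely on them.
Suppose that $A<A_c$ and that all weights must be nonnegative. An equilibrium
$k$ is then the unique minimizer of $v^\top G_kv$ among probability vectors,
so it is symmetric. Since $G_kk$ is symmetric, the equilibrium condition is
equivalent to minimizing $\Psi$ on the nonnegative part of the simplex. That
set is convex and contains the catenary (\ref{cat}), so there is again exactly
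one equilibrium. For $\eta>0$ and $\nu\to0$, it tends to the point of least
norm in the closure of that set. If this point is stable it must be flat,
since otherwise a step toward the flat window would lower its norm. For
$A\ge A^{(1)}$ it therefore has some $h_n=0$.

\medskip
\emph{Analysis (slow switching)} -- We prove Corollary \ref{orig}. For large
$\tau$ we have $A<A_c$ and $m:=\lceil2A\rceil\le\tau/2$. From (\ref{lam}) and
$w_n\ge w_0$ we get $m\lambda/(W_m+\lambda)\le A$. So
$\lambda\le W_m=O(\epsilon^2)$. As $W_n\ge A\epsilon^2$, the $h_n$ are bounded
away from zero. Also $|u_n|^2(1-h_n)\le\lambda/2c$, so (\ref{norm}) and
(\ref{con}) give $\|k^*\|_2^2=O(\epsilon)$. Positivity gives $\|k^*\|_1=1$,
and mutants have $\|k'\|_1\le\sqrt\tau\|k'\|_2=O(1)$.

It remains to bound the coefficients of $1/H$, where $H=b/u=1+ALK$. On the
circle, $|H|\le1+A$ and $|dH/d\vartheta|\le A(\tau+1/\epsilon)|L|$, with
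$|L|\le1$. Given $\vartheta$, let $\vartheta_n$ be the node nearest to it as
measured by $\arg B$. Since $|b/P|\ge1/2$, we have the two bounds
\[
|H|\ge\tfrac12|1-B|\ge\tau|\vartheta-\vartheta_n|/\pi,\qquad
|H|\ge h_n-O(\tau|\vartheta-\vartheta_n|).
\]
Together they bound $|H|$ below, uniformly in $\tau$.

Because $\int|L|^2\le\epsilon$, the function $1/H-1=\sum_{j\ge1}g_jz^j$ has
mean square $O(\epsilon)$, and its derivative has mean square
$O(1/\epsilon)$. Thus $\sum_j(1+\epsilon^2j^2)g_j^2=O(\epsilon)$, and the
Cauchy--Schwarz inequality gives $\sum_j|g_j|=O(1)$. Lemma \ref{fit} now
applies. The stated bound follows from (\ref{F}) and $|H|\le1+A$.
\hfill$\square$

\medskip
\emph{Analysis (many urns)} -- We prove Theorem \ref{many}. Project payoffs
onto vectors with zero sum. The contraction and moment estimates in the proof
of Lemma \ref{fit} apply with $M$ and $S$ as matrices, and with
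$(I+LK\,SM)^{-1}$ in place of $u/b$ in (\ref{fp}). Let $X$ be the linearized
payoff fluctuation. Expand $Y=S^{1/2}X$ in an orthonormal eigenbasis of
$S^{1/2}MS^{1/2}$, whose eigenvalues satisfy $0<A_i\le A$. Then $Y_i$ has
spectral density $\nu_i|u|^2/|b_i|^2$, where $b_i=u+A_i\epsilon zK$ and
$\nu_i$ is a positive multiple of $\nu$. Stability means that every $b_i$ is
stable. The congestion term in the mutant's advantage is
\[
-\sum_iA_i\epsilon^2\nu_i\int\frac{\RE[(K'-K)\bar K]}{|b_i|^2}
=:-(k'-k)^\top G^{(1)}k ,
\]
with $G^{(1)}$ Toeplitz and positive definite.

The remaining term is the change in the mean of a fixed quadratic form in the
error $y$ of the agent's estimate. By stationarity it equals
$k^\top G^{(2)}k-k'^\top G^{(2)}k'$ for some symmetric Toeplitz $G^{(2)}$.
Suppose that $k$ maximizes $F(\cdot,k)$. Then $G^{(2)}$ is positive
semidefinite on vectors with zero sum, and $\Pi(G^{(1)}+2G^{(2)})k=0$. Lemma
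\ref{sym} and (\ref{bias}) give part (ii).

For part (i), let $\bar\pi$ be the payoff vector at rest, and let
$\Phi(y)=(2\beta)^{-1}\ln\sum_ie^{2\beta(\bar\pi_i+y_i)}$. The lottery
$f(\bar\pi+y)=\nabla\Phi(y)$ has payoff at rest, net of the charge,
\[
\Phi(y)-y\cdot\nabla\Phi(y)=\Phi(0)-\tfrac12y^\top Sy+O(|y|^3).
\]
So $F$ is a sum of copies of (\ref{F}) with parameters $A_i,\nu_i,\eta_i$ and
$c=1/2$, where $\eta_i$ is a positive multiple of $\eta$. For symmetric $k$,
the node values of $b_i/u$ are $1+(A_i/A)(h_n-1)$, where $h_n$ refers to the
largest gain $A$. They are all positive exactly when all $h_n>0$, so the
simplex is unchanged. The potential is the sum of the corresponding copies of
(\ref{Psi}). It is strongly convex and diverges at the faces. At $\nu=0$ it is
a multiple of $\|k\|_2^2$ plus a constant. Equations (\ref{anti}) and
(\ref{bias}) still hold. These are the only facts used to prove Theorem
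\ref{main}(i) and (ii) and the limit (\ref{water}). \hfill$\square$

\medskip
\emph{Conclusion} -- Among stable populations, and to leading order in the
fluctuations, the question of \cite{BGM} has a definite answer for $A<A_c$.
More memory capacity helps, and there is one uninvadable way to use it, which
treats early and late observations alike. The self organized Hopf point
suggested by the simulations of \cite{BGM} is the limiting equilibrium when
the shape of memory evolves, private errors dominate and plain averaging is
unstable. It is the first in a sequence of phases with one, two, three and
more critical modes.

We have not analysed the birth and death process with two fixed memory
lengths, nor populations on cycles of finite amplitude. In particular, our
results do not say what follows when a trajectory of (\ref{flow}) reaches the
boundary of stability. The symmetry of $k^*$ was derived for a sharp memory
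horizon and for yields independent between rounds. When yields persist, recent
observations carry extra information, and it remains open how much of the
critical structure survives the resulting bias toward the present.

\end{document}
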